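\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\opt}{\overline{m}}

\title{\textbf{Optimal Bandit Learning in Decentralized Matching Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matching markets in which $N$ players learn their preferences over $L\ge N$ arms from bandit feedback, with no central platform. For arbitrary preferences on both sides, we give an algorithm whose player-optimal stable regret over $T$ rounds is $\Ocal(N\log T/\Delta^2+L\log T/\Delta)$, up to an additive term independent of $T$, where $\Delta$ is a minimum reward gap. This matches the known lower bound. The best earlier bounds for general markets have $N^2$ or $L$ in place of $N$. With added rounds that make stalling costly, the algorithm keeps this dependence on $\log T$ and is incentive compatible in every market: no unilateral deviation gains more than a polylogarithmic amount.
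\end{abstract}

\section{Introduction}

The cost of learning for a lone bandit player has been understood since \citet{lai}. In a market, a player also pays for the learning of others, who occupy the arms it wants while they experiment. \emph{How large must this second cost be, and will self-interested players follow an algorithm that minimizes it?}

\citet{liu21} studied these questions in a decentralized market with $N$ players and $L$ arms, where each arm accepts its favorite among the players who attempt it. For arbitrary preferences, their CA-UCB algorithm has $\Ocal(\rho^{N^4}L^2\log^2T/\delta^2)$ unstable rounds in expectation, where $\rho>1$ and $\delta$ is the smallest gap between two mean rewards of a player. The same bound holds for the regret against the player-pessimal stable matching. They proved incentive compatibility when all arms rank the players alike. They left open whether general markets admit matching upper and lower regret bounds, and whether they admit an incentive compatible algorithm.

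Later work reached the stronger, player-optimal benchmark, in terms of gaps $\Delta\ge\delta$ that involve only each player's top arms. \citet{zhang} and \citet{kong23} obtained regret $\Ocal(L\log T/\Delta^2)$, and \citet{kong24} obtained $\Ocal(N^2\log T/\Delta^2+L\log T/\Delta)$. The lower bound is $\Omega(N\log T/\Delta^2+L\log T/\Delta)$ \citep{sank}. \citet{wang} attained it for globally ranked players. To our knowledge it has not been attained in general markets.

We attain it with a new algorithm, \emph{Deferred Acceptance with Reserves} (DA-R). Section~\ref{sec:problem} defines the model and both gaps precisely.

\begin{theorem}[Informal main results]
In a market with arbitrary preferences, if everyone runs DA-R, each player has player-optimal stable regret
\begin{equation*}
\Ocal\left(\frac{N\log T}{\Delta^2}+\frac{L\log T}{\Delta}+NL\log\frac N\Delta\right),
\tag{Corollary~\ref{cor:main}}
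\end{equation*}
and the expected number of rounds spent outside the player-optimal stable matching is $\Ocal(N\log T/\delta^2)$. In both bounds the coefficient of $\log T$ is optimal up to a universal constant (Proposition~\ref{prop:lower}). At an additional regret of $\Ocal(N/\Delta^3)$, no single player in any fixed market can gain more than $\Ocal(\log^3T)$ by using another strategy (Corollary~\ref{cor:ic}).
\end{theorem}

Like the algorithm of \citet{kong24}, DA-R runs deferred acceptance online: a player proposes once it has identified its best remaining arm. The main new idea concerns a player who must step aside while somebody else samples its arm. Such a player moves to a reserve arm, and the exploring players also sample the reserves. We show that either the reserve is an arm that the player would have had to explore anyway, or the explorer is sampling \emph{every} arm that the player could ever hold. Each explorer therefore costs the player $\Ocal(\log T/\Delta^2)$ in total, however often the player changes arms.

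Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:lower} recalls the lower bound, and Section~\ref{sec:general} proves the upper bound. Section~\ref{sec:ic} gives a positive and a negative result on incentives. Section~\ref{sec:related} covers related work, and Section~\ref{sec:discussion} discusses limitations.

\section{Problem Setting}\label{sec:problem}

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_L$, with $2\le N\le L$. We often identify them with their indices. Each arm has a strict ranking of the players, and these rankings are known to all. In round $t$, player $i$ attempts an arm $m_t(i)$. The highest-ranked player attempting an arm \emph{wins} it. If $i$ wins $j$, it receives an independent $1$-sub-Gaussian reward with unknown mean $\mu_{ij}\in(0,1]$. A player who loses receives $0$. The means of each player are distinct and define its preferences. The horizon $T\ge2$ is known.

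A matching is \emph{stable} if no player and arm prefer each other to their assigned partners, where being unmatched is worst. Player-proposing deferred acceptance yields a stable matching $\opt$ that matches every player and that every player weakly prefers to any stable matching \citep{gs}. Let $\mu_i^*=\mu_{i,\opt(i)}$. Stability says that
\begin{equation}\label{eq:stable}
\mu_{ij}>\mu_i^*\quad\Longrightarrow\quad \text{$\opt$ matches $j$ to a player who outranks $i$ at $j$.}
\end{equation}
Hence $G_i:=\{j:\mu_{ij}\ge\mu_i^*\}$ has at most $N$ elements. Arms outside $G_i$ are \emph{inferior} for $i$.

The \emph{loss} of $i$ in a round is $\Delta_{ij}:=\mu_i^*-\mu_{ij}$ if it wins $j$, and $\mu_i^*$ if it wins nothing. Losses lie in $[-1,1]$. The \emph{player-optimal stable regret} $R_i(T)$ is the expected total loss of $i$. We also study
\[
U(T):=\sum_{t=1}^T\P(m_t\neq\opt).
\]
Clearly $R_i(T)\le U(T)$. These two quantities are upper bounds on, respectively, the pessimal regret and the expected number of unstable rounds considered by \citet{liu21}.

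We use two gaps, neither of which is known to the players:
\[
\Delta:=\min_{i}\ \min_{j\in G_i,\ j'\ne j}|\mu_{ij}-\mu_{ij'}|,
\qquad
\delta:=\min_i\ \min_{j'\neq j}|\mu_{ij}-\mu_{ij'}|.
\]
The gap $\delta$ is that of \citet{liu21}, and it satisfies $L\le2/\delta$. The gap $\Delta$ ignores near-ties between inferior arms. It is at least $\delta$, and at least the gap among each player's top $N+1$ arms used by \citet{kong23}. Our upper bounds in $\Delta$ therefore hold for those gaps too.

\paragraph{Decentralized with conflict information} As in \citet{liu21}, after each round a player sees its own reward and the winner of every arm. There is no platform and no other channel between players.

\section{Algorithm: Deferred Acceptance with Reserves}\label{sec:alg}

To see the difficulty, consider a player who holds an arm during deferred acceptance. Every other player may need about $\log T/\Delta^2$ samples of that arm, which can cost the holder $N\log T/\Delta^2$. If the holder is later rejected, it may pay this amount again at its next arm, up to $N$ times. Having everyone sample every arm in advance avoids the repetition but costs $L\log T/\Delta^2$. DA-R samples in advance only a changing set of at most $2N$ arms.

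All players maintain the same \emph{public state}, computed from the observed winners. Every tie or arbitrary choice below is resolved by a fixed rule. Algorithm~\ref{alg} proceeds in phases $k=1,2,\dots$ and stops after $T$ rounds. Put
\[
\Lambda:=\lceil256\log T\rceil,\qquad n_k:=\sum_{r=0}^{k-1}\Lambda4^r\le\Lambda4^k/3.
\]

\begin{algorithm}[t]
\caption{DA-R}\label{alg}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, integer toll lengths $\tau_1,\tau_2,\ldots\ge0$
\STATE Set every interval to $[0,1]$. No arm is held.
\FOR{$k=1,2,\dots$}
\STATE Play the toll of phase $k$.
\STATE Play $n_k$ survey blocks, each followed by its reports.
\LOOP
\WHILE{some free player has exactly one contender}
\STATE That player \emph{proposes}: it becomes the holder of that arm, releasing any previous holder.
\ENDWHILE
\IF{some free player has no open contender}
\STATE End phase $k$.
\ENDIF
\STATE Play one ordinary block, followed by its reports.
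\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Public state} The state contains a partial matching, whose players \emph{hold} their arms. For each pair $(i,j)$ it also contains an interval $[\ell_{ij},u_{ij}]$ of width $w_{ij}=2^{-r_{ij}}$. We call $r_{ij}$ the \emph{precision} and $u_{ij}+w_{ij}$ the \emph{score}. Let $\lambda_i$ be the $N$-th largest of $\ell_{i1},\dots,\ell_{iL}$. For player $i$ in phase $k$, arm $j$ is
\begin{itemize}
\item \emph{available} if it is not held by a player who outranks $i$ at $j$;
\item a \emph{contender} if it is available and $u_{ij}\ge\ell_{ij'}$ for every available $j'$;
\item \emph{open} if it is available, $r_{ij}<k$, and $u_{ij}\ge\lambda_i$.
\end{itemize}
A player is \emph{free} if it holds no arm and has an available arm. Proposals are updates of the public state and take no rounds. Each one strictly improves the holder of an arm, so the while loop terminates.

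\paragraph{Blocks} A block has $5N$ rounds, during which the state is frozen. In a \emph{survey} block, every player is an \emph{explorer} and we set $H=\emptyset$. In an \emph{ordinary} block, the explorers are the free players. The holders, one after another, each take as a \emph{reserve} their highest-scoring available arm that is neither held nor already reserved, if there is one. In this case $H$ is the set of held or reserved arms, so $|H|\le2N$.

Each explorer has a \emph{list}. It contains all of the explorer's open arms in $H$. The explorer's other open arms are then added in decreasing order of score, until the list has $5N$ arms or none remain. The block follows the schedule given by the next lemma.

\begin{lemma}[Schedule]\label{lem:schedule}
The players can be assigned distinct arms in each of $5N$ rounds so that:
\begin{enumerate}
\item[(a)] each explorer makes exactly one \emph{designated} pull of each arm on its list;
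\item[(b)] in an ordinary block, a holder pulls its held arm in every round in which that arm has no designated pull. In the other rounds the holder is \emph{displaced}, and pulls its reserve if it has one.
\end{enumerate}
\end{lemma}
\begin{proof}
Join each explorer to the arms on its list. In an ordinary block, merge each held arm with its holder's reserve. In the resulting bipartite multigraph, explorers have degree at most $5N$ and the other vertices have degree at most $2N$. By K\H{o}nig's edge-coloring theorem, the edges split into $5N$ matchings. Use one matching for the designated pulls of each round. A held arm and its reserve never have designated pulls in the same round, so (b) causes no conflict. Give the remaining players distinct unused arms, which is possible since $N\le L$.
\end{proof}

\paragraph{Reports} Designated pulls, and pulls of a reserve by its displaced holder, are \emph{recorded}. All other rewards are ignored. After a block, player $i$ makes a report for each $j$ such that $(i,j)$ has at least $\Lambda4^r$ recorded pulls at its current precision $r$. These counts are read from the schedule, so everyone knows which reports are due.

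To report, the player averages the first $\Lambda4^r$ of these rewards. It replaces the interval $[\ell,\ell+w]$ by whichever of
\[
[\ell,\ \ell+w/2],\qquad[\ell+w/4,\ \ell+3w/4],\qquad[\ell+w/2,\ \ell+w]
\]
has its midpoint nearest to the average. It announces the choice with two bits, and the unused fourth code is read as the middle interval.

Each bit takes one round and uses the speaker's \emph{signal arm}, which is $a_1$ unless stated otherwise. The other players attempt the first arm different from the signal arm. The speaker joins them to send $0$ and attempts the signal arm to send $1$. The bit is read as $1$ exactly when the speaker wins the signal arm.

\paragraph{Tolls and fouls} These two rules matter only for incentives. For the regret bounds one may take $\tau_k=0$.

Let $a'$ be the first arm whose top-ranked player differs from that of $a_1$, or $a'=a_1$ if there is none. In the \emph{toll} of phase $k$, everyone attempts $a_1$ for $\tau_k$ rounds and then $a'$ for $\tau_k$ rounds.

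A player $d$ commits a \emph{foul} if it wins an arm that the algorithm does not allow it to attempt in that round. A speaker is allowed both of its arms. Fouls are visible to all. After the first foul, the other players restart the algorithm among themselves, with the same parameters $N$ and $\Lambda$, with no tolls, and ignoring $d$. In this \emph{punishment run}, an arm at which $d$ outranks $i$ is never available to $i$. The signal arm of $i$ is the first arm at which $i$ outranks $d$. A player with no such arm has nothing to report.

\section{Globally Ranked Players: The Lower Bound}\label{sec:lower}

The known hard instances have all arms ranking the players alike. The following bound is due in substance to \citet{sank} and \citet{lai}. Appendix~\ref{app:lower} proves it in our normalization. A market is \emph{Gaussian} if its rewards are normal with unit variance. An algorithm is \emph{consistent} if $R_i(T)\le o(T^\alpha)$ for every Gaussian market, every $i$ and every $\alpha>0$.

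\begin{proposition}[Lower bound]\label{prop:lower}
Let $0<\gamma\le1/8$. There are two Gaussian markets with $\Delta=\gamma$ in which every consistent algorithm satisfies, respectively,
\[
\liminf_{T\to\infty}\frac{R_N(T)}{\log T}\ge\frac{N-1}{8\gamma^2}
\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac{R_1(T)}{\log T}\ge\frac{L-1}{4\gamma}.
\]
If $\gamma\le1/(2L)$, the first market can be chosen with $\delta=\gamma$.
\end{proposition}

Since $U(T)\ge R_N(T)$, the first bound also applies to $U(T)$. We show next that, in the worst case, general markets are no harder than these.

\section{Arbitrary Preferences: The Upper Bound}\label{sec:general}

Define
\[
S_i:=\sum_{j\notin G_i}\frac1{\Delta_{ij}^2},
\qquad
B:=9NL\log_2\frac{5N}{\Delta}+2\sum_{k:\,2^k\le4/\Delta}\tau_k.
\]

\begin{theorem}[Regret and convergence for arbitrary preferences]\label{thm:main}
If all players run Algorithm~\ref{alg}, then for every player $i$,
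\begin{align}
R_i(T)&\le\frac{88N\Lambda}{\Delta^2}+40\sum_{j\notin G_i}\frac{\Lambda}{\Delta_{ij}}+B,\label{eq:regret}\\
U(T)&\le\frac{40N\Lambda}{\Delta^2}+14\Lambda\sum_{q=1}^NS_q+B.\label{eq:unstable}
\end{align}
\end{theorem}

The second term of \eqref{eq:regret} is, up to a constant, the regret of a lone player facing its stable arm and its inferior arms. The first term is the cost of competition, and it does not depend on $L$.

\begin{corollary}[Optimal rates]\label{cor:main}
With $\tau_k=0$ for all $k$,
\[
R_i(T)=\Ocal\left(\frac{N\log T}{\Delta^2}+\frac{L\log T}{\Delta}+NL\log\frac N\Delta\right),
\qquad
U(T)=\Ocal\left(\frac{N\log T}{\delta^2}\right).
\]
\end{corollary}
\begin{proof}
The first bound follows from $\Delta_{ij}\ge\Delta$ for $j\notin G_i$. The $s$-th best inferior arm has $\Delta_{ij}\ge s\delta$, so
\begin{equation}\label{eq:S}
S_i\le\pi^2/(6\delta^2).
\end{equation}
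Also $N\le L\le2/\delta$ gives $B=\Ocal(N/\delta^2)$. The second bound follows.
\end{proof}

The term $NL\log(N/\Delta)$ can be dropped whenever $\Delta\le1/N$. It is then at most $2L\log T/\Delta$ if $T\ge1/\Delta$, and otherwise $R_i(T)\le T<1/\Delta$.

\paragraph{Proof sketch} An inferior arm whose score is at least $\mu_i^*$ causes a loss of at most twice its width. Such losses add up to the single-player term, and we charge as much as possible to them. If an explorer has too many high-scoring arms to fit on its list, their widths pay for the whole block, including the pulls of $H$ (Lemma~\ref{lem:crowded}). Otherwise it samples all of them, which happens at most $n_k$ times in phase $k$ (Lemma~\ref{lem:pending}). A displaced holder with a high-scoring reserve is also paid for by widths. If its reserve scores low, then $G_i\subseteq H$, and each explorer can displace it in this situation at most $n_k$ times in phase $k$ (Lemma~\ref{lem:exposed}).

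\medskip
We use the following terms in the analysis. The players need not know when they apply.
\begin{enumerate}
\item Player $i$ is \emph{accurate} if $\mu_{ij}\in[\ell_{ij},u_{ij}]$ for all $j$ at all times.
\item Arm $j$ is \emph{promising} for $i$ if $u_{ij}+w_{ij}\ge\mu_i^*$. For an accurate player, all arms of $G_i$ are promising, and
\begin{equation}\label{eq:promising}
\Delta_{ij}\le\mu_i^*-\ell_{ij}\le2w_{ij}\quad\text{for every promising $j$.}
\end{equation}
\item A block is \emph{crowded} for an explorer if one of its promising open arms is not on its list.
\item Player $i$ is \emph{pending} in an ordinary block if it is free and some arm of $G_i$ is available to it.
\end{enumerate}

Two facts follow from the rules, whatever the reports say.
\begin{description}
\item[(F1)] A player's sets of available arms and of promising arms only shrink. Within a phase, its set of open arms only shrinks. Indeed, the holder of an arm only improves, intervals are nested, and $\lambda_i$ never decreases.
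\item[(F2)] At precision $r$, a pair $(i,j)$ is listed in at most $\Lambda4^r$ blocks and has at most $\Lambda4^r+N$ recorded pulls. Indeed, each listing adds one recorded pull and each block adds at most $N$. Since only open arms are listed, a pair is listed at most $n_k$ times up to the end of phase $k$.
\end{description}

The first lemma is a standard concentration bound, proved in Appendix~\ref{app:accuracy}.

\begin{lemma}[Accuracy]\label{lem:accuracy}
If all players run the algorithm, then with probability at least $1-2NL/T$ they are all accurate.
\end{lemma}

The next three lemmas concern one accurate player and assume nothing about the reports of the others. They apply equally to a punishment run, with $\mu_i^*$ and $G_i$ still defined by the original market.

\begin{lemma}[Contenders]\label{lem:contenders}
Let $i$ be accurate.
\begin{enumerate}
\item[(a)] Whenever $i$ proposes to or holds an arm, that arm is its best available arm.
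\item[(b)] If phase $k$ ends because $i$ has no open contender, then the mean of its best available arm is within $2^{1-k}$ of the mean of another arm.
\item[(c)] Whenever $i$ is pending, it has a promising open arm.
\end{enumerate}
\end{lemma}
\begin{proof}
The best available arm $b$ is a contender, because $u_{ib}\ge\mu_{ib}\ge\mu_{ij}\ge\ell_{ij}$ for all available $j$. With (F1) this proves (a).

For (b), we first check that every contender $j$ has $u_{ij}\ge\lambda_i$. This is trivial if $\lambda_i=0$. Otherwise $N$ arms have lower endpoints at least $\lambda_i>0$. They have all had recorded pulls, so they were all once available. At most $N-1$ of them are held by other players, so one is still available, and the claim follows.

If no contender is open, all contenders therefore have width at most $2^{-k}$. The while loop has finished, so there is a contender $j\ne b$. From $u_{ij}\ge\ell_{ib}$ we get $\mu_{ib}-\mu_{ij}\le w_{ib}+w_{ij}\le2^{1-k}$.

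For (c), let $j$ be a contender of largest width. Some contender is open, since otherwise the phase would have ended. Hence $r_{ij}<k$ and $j$ is open. Moreover $u_{ij}+w_{ij}\ge\ell_{ib}+w_{ib}\ge\mu_{ib}\ge\mu_i^*$.
\end{proof}

An explorer samples the open arms of $H$ even when they are not promising. The next lemma shows that this is affordable in a crowded block.

\begin{lemma}[Crowded blocks]\label{lem:crowded}
Suppose a block is crowded for an accurate explorer $i$. Let $J$ be its list, and let $Q\subseteq J$ consist of the promising inferior arms. Then $|J|=5N$, $|Q|\ge2N$, and
\[
\sum_{j\in J}\max\{\Delta_{ij},0\}\le10\sum_{j\in Q}w_{ij}.
\]
\end{lemma}
\begin{proof}
A promising open arm was left out. It lies outside $H$, the list is full, and every arm of $J\setminus H$ has at least its score and so is promising. Thus at most $2N$ listed arms are not promising, and $|Q|\ge3N-|G_i|\ge2N$. By \eqref{eq:promising}, the promising arms contribute at most $2\sum_{j\in Q}w_{ij}$.

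Let $j\in J$ be an arm that is not promising. It is open, so $u_{ij}\ge\lambda_i$ and $w_{ij}<\mu_i^*-u_{ij}\le\mu_i^*-\lambda_i$. Hence
\[
\Delta_{ij}\le\mu_i^*-u_{ij}+w_{ij}\le2(\mu_i^*-\lambda_i).
\]
If such arms exist, they contribute at most $4N(\mu_i^*-\lambda_i)$ in total.

Fewer than $N$ arms have $\ell_{ij}>\lambda_i$, so at least $N$ arms $j\in Q$ have $\ell_{ij}\le\lambda_i$. For each of them, \eqref{eq:promising} gives $\mu_i^*-\lambda_i\le2w_{ij}$. Therefore $4N(\mu_i^*-\lambda_i)\le8\sum_{j\in Q}w_{ij}$.
\end{proof}

\begin{lemma}[Time spent pending]\label{lem:pending}
Let $i$ be accurate.
\begin{enumerate}
\item[(a)] In phase $k$, player $i$ is pending in at most $n_k$ blocks that are not crowded for it.
\item[(b)] Over all phases, the blocks in which $i$ is pending contain at most $14\Lambda S_i$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
In phase $k$, let $x$ be the number of uncrowded survey blocks, and let $y$ be the number of uncrowded blocks in which $i$ is pending. Suppose $y>0$. In the last of these $y$ blocks, $i$ has a promising open arm $j$ by Lemma~\ref{lem:contenders}(c). By (F1), $j$ was promising and open in all earlier blocks of the phase, so it was listed in all $x+y$ blocks. By (F2), $x+y\le n_k$. This also holds if $y=0$, and it proves (a).

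The number of crowded survey blocks in the phase is $n_k-x\ge y$. So the number of blocks in which $i$ is pending is at most the number of crowded blocks, counting both survey and ordinary ones. By \eqref{eq:promising} and (F2), an inferior arm $j$ is listed while promising at most
\[
\sum_{r:\,2^r\le2/\Delta_{ij}}\Lambda4^r\le\frac{16\Lambda}{3\Delta_{ij}^2}
\]
times. Each crowded block has at least $2N$ such listings by Lemma~\ref{lem:crowded}. The number of rounds in (b) is therefore at most $\frac{5N}{2N}\cdot\frac{16}{3}\Lambda S_i\le14\Lambda S_i$.
\end{proof}

In the remaining three lemmas, all players run the algorithm and are accurate.

\begin{lemma}[Preservation of the optimal match]\label{lem:da}
Arm $\opt(i)$ is always available to $i$. Consequently $i$ only holds arms of $G_i$, and it is pending whenever it is free in an ordinary block. If no player is free, the held arms form $\opt$. Every phase $k$ that begins satisfies $2^k\le4/\Delta$, and over these phases
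\begin{equation}\label{eq:sum}
\sum_kn_k\le8\Lambda/\Delta^2.
\end{equation}
\end{lemma}
\begin{proof}
Consider the first proposal that makes some $\opt(i)$ unavailable to $i$. It is made by a player $q$ who outranks $i$ at $\opt(i)$. At that moment $\opt(q)$ is available to $q$, so $q$ prefers $\opt(i)$ to $\opt(q)$ by Lemma~\ref{lem:contenders}(a). This contradicts \eqref{eq:stable}. The two consequences follow from Lemma~\ref{lem:contenders}(a) and the definition of pending.

If no player is free, each holds its best available arm, so the matching is stable. Every player weakly prefers it to $\opt$, so it equals $\opt$.

If phase $k$ ends, Lemma~\ref{lem:contenders}(b) gives $\Delta\le2^{1-k}$, because the best available arm of $i$ lies in $G_i$. So every phase that begins has $2^k\le4/\Delta$, and $\sum_kn_k\le\frac49\Lambda(4/\Delta)^2\le8\Lambda/\Delta^2$.
\end{proof}

We come to the step that saves the factor $N$. A holder is \emph{exposed} in an ordinary block if it has no reserve or its reserve is not promising for it.

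\begin{lemma}[Displacement of exposed holders]\label{lem:exposed}
For any players $i\ne q$, in phase $k$ player $q$ displaces $i$ at most $n_k$ times while $i$ is exposed.
\end{lemma}
\begin{proof}
If $i$ is exposed, then $G_i\subseteq H$. Indeed, an arm of $G_i\setminus H$ would be promising and would have been eligible when $i$ chose its reserve. Then $i$ would have a reserve of at least that score.

Consider the blocks of phase $k$ in which $i$ is exposed and is displaced by $q$. Each contains exactly one such displacement. Let $j$ be the arm that $i$ holds in the last of them. Then $j\in G_i$ by Lemma~\ref{lem:da}, and $j$ is open for $q$ in that block. In every one of the blocks considered, $q$ is an explorer, $j$ is open for $q$ by (F1), and $j\in G_i\subseteq H$. So $j$ is on the list of $q$ in all of them, including those in which $i$ holds a different arm. By (F2) there are at most $n_k$ of them.
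\end{proof}

\begin{lemma}[Number of reports]\label{lem:reports}
Reports take at most $2NL\log_2(5N/\Delta)$ rounds.
\end{lemma}
\begin{proof}
Let $K$ be the last phase that begins, so $n_K\le16\Lambda/(3\Delta^2)$. Player $i$ is displaced only by designated pulls of other players on $G_i$, hence at most $N(N-1)n_K$ times. So each pair $(i,j)$ has at most $n_K+N(N-1)n_K\le N^2n_K$ recorded pulls. A report that raises its precision to $r$ requires $\Lambda4^{r-1}\le N^2n_K$, which implies $2^r\le5N/\Delta$. Each report takes two rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:accuracy}, the event that some player is inaccurate contributes at most $2NL$ to either bound. Assume that all are accurate. We bound the sum of the positive parts of the losses, so we may treat a block cut short by the horizon as complete.

By Lemma~\ref{lem:da}, tolls take at most $2\sum_{k:\,2^k\le4/\Delta}\tau_k$ rounds, and survey blocks take at most $5N\sum_kn_k\le40N\Lambda/\Delta^2$ rounds. Lemma~\ref{lem:reports} bounds the reports. An ordinary block with no pending player plays $\opt$ in every round. Adding the bound of Lemma~\ref{lem:pending}(b) for each player proves \eqref{eq:unstable}.

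For \eqref{eq:regret}, it remains to bound the loss of $i$ in ordinary blocks. Let $W_i$ be the sum of the current widths $w_{ij}$ over all recorded pulls by $i$ of promising inferior arms. By \eqref{eq:promising} and (F2),
\[
W_i\le\sum_{j\notin G_i}\ \sum_{r:\,2^r\le2/\Delta_{ij}}(\Lambda4^r+N)2^{-r}
\le\sum_{j\notin G_i}\frac{4\Lambda}{\Delta_{ij}}+2NL.
\]
Every round of an ordinary block falls under one of four cases.
\begin{enumerate}
\item Player $i$ pulls its held arm. The loss is at most $0$.
\item Player $i$ is an explorer in a block that is crowded for it, or is displaced to a promising reserve. By Lemma~\ref{lem:crowded} and \eqref{eq:promising}, these rounds cost at most $10W_i$ in total.
\item Player $i$ is an explorer in a block that is not crowded for it. By Lemma~\ref{lem:pending}(a) and \eqref{eq:sum}, there are at most $40N\Lambda/\Delta^2$ such rounds.
\item Player $i$ is displaced while exposed. By Lemma~\ref{lem:exposed} and \eqref{eq:sum}, there are at most $8N\Lambda/\Delta^2$ such rounds.
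\end{enumerate}
Adding all contributions gives \eqref{eq:regret}, since $22NL+2NL\log_2(5N/\Delta)\le9NL\log_2(5N/\Delta)$.
\end{proof}

\section{Strategy and Incentive Compatibility}\label{sec:ic}

Now let one player $d$ use an arbitrary strategy, which may depend on all the true means. It can make false reports, seize arms and interfere with signals. It can also pretend that two arms are nearly tied, and so keep exploring an arm that it would eventually lose. This last deviation cannot be told apart from honest play, and it is the reason for the tolls.

\subsection{A positive result for arbitrary preferences}

\begin{theorem}[Incentive compatibility]\label{thm:ic}
If all players other than $d$ run Algorithm~\ref{alg}, then for every strategy of $d$,
\[
R_d(T)\ge-\frac{90N\Lambda}{\delta^2}-\Gamma_d,
\qquad\text{where}\quad
\Gamma_d:=\sum_{k\ge1}\max\{6Nn_k-\mu_d^*\tau_k,\ 0\}.
\]
\end{theorem}

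The proof is in Appendix~\ref{app:ic}. Its main step shows that when no other player is pending, every arm that $d$ prefers to $\opt(d)$ is held by somebody else. This is true both before and after a foul. What $d$ can still collect by exploring in phase $k$ is offset by the toll it has already paid.

The \emph{gain from deviating} is the regret of $d$ when it follows the algorithm minus its regret when it deviates.

\begin{corollary}[Approximate equilibrium]\label{cor:ic}
\leavevmode
\begin{enumerate}
\item[(a)] Take $\tau_k=N8^k$. The bounds of Corollary~\ref{cor:main} increase by $\Ocal(N/\Delta^3)$. In every market, the gain from deviating is
\[
\Ocal\left(\frac{N\log T}{\delta^2}+\frac{N}{\Delta^3}+\frac{N\log^3T}{(\mu_d^*)^2}\right).
\]
\item[(b)] Suppose $\min_i\mu_i^*\ge\mu_0$ for a known $\mu_0>0$, and take $\tau_k=\lceil6Nn_k/\mu_0\rceil$. The bounds of Corollary~\ref{cor:main} increase by $\Ocal(N\log T/(\mu_0\Delta^2))$, and the gain from deviating is $\Ocal(N\log T/(\mu_0\delta^2))$.
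\end{enumerate}
\end{corollary}
\begin{proof}
The increases come from the geometric sum in $B$. In (b), $\Gamma_d=0$. In (a), the $k$-th term of $\Gamma_d$ is at most $2N\Lambda4^k$, and it vanishes unless $2^k<2\Lambda/\mu_d^*$. So $\Gamma_d\le11N\Lambda^3/(\mu_d^*)^2$. Subtract the bound of Theorem~\ref{thm:ic} from the bound $R_d(T)\le U(T)$ for honest play.
\end{proof}

\subsection{A negative result}

Part (a) has an extra term $N/\Delta^3$, and part (b) has a factor $1/\mu_0$. Some concession of this kind is necessary for an algorithm that converges to $\opt$.

\begin{proposition}\label{prop:negative}
Let $C\ge1$. Suppose an algorithm satisfies $U(T)\le C\log T/\delta^2$ for every $T\ge2$ and every Gaussian market with $N=L=3$. For every $\eta\in(0,1/(10C)]$, there is such a market with $\mu_3^*=\eta$ in which, for all large $T$, player $3$ has a unilateral deviation with $R_3(T)\le-\frac1{10}\sqrt T\log T$.
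\end{proposition}

Thus, if polylogarithmic gains are required whenever all stable rewards are at least a small $\mu_0$, the constant $C$ must be $\Omega(1/\mu_0)$. This is the dependence in Corollary~\ref{cor:ic}(b). The proof is in Appendix~\ref{app:lower}.

\section{Related Work}\label{sec:related}

Bandit learning in matching markets goes back to \citet{das}, and stable regret to \citet{liu20}. Besides the results cited in the introduction, \citet{basu21} obtained $\Ocal(\log^{1+\epsilon}T)$ player-optimal regret in general decentralized markets. \citet{kunisetty} extend the bound of \citet{kong24} to distorted rewards and retain its $N^2$ term. \citet{basu25} studies instance-dependent bounds through super-stable matchings, and \citet{xu} determine exact asymptotic regret coefficients for centralized markets with globally ranked players. Our optimality claim is for the worst case over markets with given $N$, $L$ and gap, and not for each instance.

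Several components of DA-R are borrowed. Interleaving exploration with deferred acceptance is from \citet{kongli24} and \citet{kong24}. Availability is a permanent version of the plausible set of \citet{liu21}, and is close to the deletion rule of \citet{sank}. A blocked player also turns to its best remaining arm by an optimistic index in \citet{liu21} and \citet{wang}. \citet{athan} schedule exploration by edge coloring. Comparing with the $N$-th largest lower bound is a standard device in subset selection \citep[see][]{kaly}. Signaling through actions follows \citet{sic}, and sending only short corrections to earlier estimates follows \citet{shi}. What we add is the sampling of the reserves by all explorers, and its analysis in Lemmas~\ref{lem:crowded}, \ref{lem:pending} and~\ref{lem:exposed}.

On incentives, \citet{kongli24} give a guarantee for general markets that concerns the arm a player finally obtains by misreporting. Theorem~\ref{thm:ic} bounds cumulative reward under arbitrary actions, which is the notion in the question of \citet{liu21}. Punishing a detected deviation was used in multiplayer bandits by \citet{selfish}. The tolls are a form of money burning \citep[see][]{hartline}. Lemma~\ref{lem:blocking} below is a form of the classical blocking lemma \citep{galesoto}, and the market in Proposition~\ref{prop:negative} has an interrupter in the sense of \citet{kesten}.

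\section{Discussion}\label{sec:discussion}

\paragraph{Coordination} DA-R is less simple than CA-UCB. Its players start together, follow a common schedule and reveal their estimates through their actions. Our results do not improve the analysis of CA-UCB itself.

\paragraph{Information available to players} We assumed means in $(0,1]$, a known horizon and known arm rankings. The last two assumptions are inessential for Corollary~\ref{cor:main}. Its proof also bounds the regret at every time before $T$, so one can restart with horizons $2^{2^s}$. This preserves the order of the $\log T$ terms and multiplies the additive term by $\Ocal(\log\log T)$. The ranking of an arm can be revealed in $N$ rounds, by having everyone attempt it and each winner leave in turn. Observing the winners, on the other hand, is essential to our method.

\paragraph{Conclusion and open questions} Arbitrary preferences do not increase the worst-case coefficient of $\log T$ beyond a constant factor, and this rate is compatible with approximate equilibrium. Two questions remain.
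\begin{enumerate}
\item \emph{Less information.} Can the same regret be achieved when a player sees only its own outcomes?
\item \emph{Stronger incentive guarantees.} Our equilibrium covers a single deviator, and we do not show that the others benefit from carrying out the punishment. Can one obtain an approximate subgame-perfect equilibrium, or resistance to coalitions?
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:accuracy}}\label{app:accuracy}

For each pair $(i,j)$ and each $r$ with $\Lambda4^r\le T$, draw in advance the $\Lambda4^r$ independent rewards that the report at precision $r$ would use. Let $\widehat\mu$ be their average and let $w=2^{-r}$. The sub-Gaussian tail bound gives
\[
\P\big(|\widehat\mu-\mu_{ij}|>w/8\big)\le2e^{-\Lambda/128}\le2/T^2.
\]
There are at most $NLT$ triples $(i,j,r)$, so with probability at least $1-2NL/T$ none of these events occurs.

Assume this, and suppose inductively that $\mu_{ij}\in[\ell,\ell+w]$. If the left interval is chosen, then $\widehat\mu\le\ell+3w/8$, so $\mu_{ij}\le\ell+w/2$. The right interval is symmetric. If the middle interval is chosen, then $\widehat\mu\in[\ell+3w/8,\ell+5w/8]$, so $\mu_{ij}\in[\ell+w/4,\ell+3w/4]$. In every case the new interval contains $\mu_{ij}$. \qed

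\section{Proof of Theorem~\ref{thm:ic}}\label{app:ic}

Call the players other than $d$ \emph{honest}, and call the rounds before the first foul the \emph{main run}. In both runs, the recorded pulls of honest players succeed and their bits are read correctly. In the main run, this is because defeating such a pull or signal is a foul. In the punishment run, an honest player records and signals only on arms at which it outranks $d$.

The argument of Appendix~\ref{app:accuracy} therefore applies to each run. With probability at least $1-4NL/T$, all honest players are accurate in both. We work on this event. Let $A:=\{j:\mu_{dj}>\mu_d^*\}$, so that $|A|<N$.

We first prove the form of the blocking lemma that we need, following the classical argument.

\begin{lemma}[Blocking lemma]\label{lem:blocking}
Let $Z$ be a nonempty set of players, and let $M$ assign them distinct arms with $\mu_{z,M(z)}>\mu_z^*$ for all $z\in Z$. Then there are $z\in Z$ and $q\notin Z$ such that $M(z)\in G_q$ and $q$ outranks $z$ at $M(z)$.
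\end{lemma}
\begin{proof}
By \eqref{eq:stable}, each $M(z)$ has a partner under $\opt$ who outranks $z$ there. If one of these partners lies outside $Z$, take it as $q$. Otherwise $M(Z)=\opt(Z)$.

In that case, run deferred acceptance on the true preferences, one proposal at a time. Let the last proposal by a member of $Z$ be made by $z'$. It goes to $b=\opt(z')$, and $b=M(z)$ for some $z\in Z\setminus\{z'\}$. Player $z$ was rejected by $b$ before proposing to $\opt(z)$, and hence before this last proposal. So when $z'$ proposes, $b$ holds a player $q$ who outranks $z$. This player is rejected and proposes again, so $q\notin Z$. Since $q$ proposed to $b$, we have $b\in G_q$.
\end{proof}

\begin{lemma}[Better arms are held]\label{lem:held}
In an ordinary block of either run in which no honest player is pending, every arm of $A$ is held by an honest player.
\end{lemma}
\begin{proof}
No honest player is pending, so Lemma~\ref{lem:contenders}(a) gives the following.
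\begin{quote}
$(*)$ If $q$ is honest, $j\in G_q$ is available to $q$, and $q$ does not hold $j$, then $q$ holds an arm that it strictly prefers to $j$.
\end{quote}
Suppose that some $a\in A$ is not held by an honest player.

\emph{Main run.} Let $Z$ consist of $d$ and the honest players $z$ who hold an arm better than $\opt(z)$. Let $M(d)=a$, and let $M(z)$ be the held arm for the other members of $Z$. These arms are distinct. Take $z$ and $q$ from Lemma~\ref{lem:blocking}. Since $q\notin Z$, it is honest. The arm $M(z)$ is either unheld or held by $z$, so it is available to $q$ and not held by $q$. By $(*)$ we get $q\in Z$, a contradiction.

\emph{Punishment run.} Let $P$ be the set of arms $j$ whose partner under $\opt$ is an honest player to whom $j$ is available and who does not hold $j$. The arm $a$ is unheld, and by \eqref{eq:stable} its partner outranks $d$ there. So $a\in P$.

Let $j\in P$ have partner $q$. By $(*)$, $q$ holds an arm $f(j)$ that it prefers to $j=\opt(q)$. By \eqref{eq:stable}, $f(j)$ has a partner $q'$ who outranks $q$ there. Also $q$ outranks $d$ at $f(j)$, since that arm is available to $q$. So $q'$ is honest, and $f(j)$ is available to $q'$ but not held by it. Thus $f(j)\in P$.

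The map $f:P\to P$ is injective, because distinct arms have distinct partners, who hold distinct arms. Its range omits the unheld arm $a$. This is impossible for a finite set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
If $A$ is empty, then $R_d(T)\ge0$. Otherwise, by \eqref{eq:stable}, $d$ is not top-ranked at every arm. Hence it is not top-ranked at one of the toll arms $a_1,a'$. Call the negative of the loss of $d$ its \emph{surplus}. The surplus in a round is at most $1$, and it is positive only if $d$ wins an arm of $A$. We bound it over four groups of rounds.

\emph{Reports and the first foul.} In each run, a pair has at most $\log T$ reports, because a report at precision $r$ requires $4^{r+1}\le\Lambda4^r\le T$. This group has at most $4NL\log T+1$ rounds.

\emph{Blocks with a pending honest player.} By Lemma~\ref{lem:pending}(b) and \eqref{eq:S}, these contain at most $24N\Lambda/\delta^2$ rounds in each run.

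\emph{The rest of the main run.} Fix a phase $k$. In a toll round, $d$ can win without a foul only if it is top-ranked at the toll arm. By \eqref{eq:stable}, that arm is then not in $A$. So toll rounds have surplus at most $0$, and a completed toll has total surplus at most $-\mu_d^*\tau_k$.

The blocks of the phase begin only after its toll is complete. The survey blocks give surplus at most $5Nn_k$. In the remaining ordinary blocks, Lemmas~\ref{lem:held} and~\ref{lem:schedule} show that an arm of $A$ is assigned to $d$ only for a designated pull. By (F2) there are at most $|A|n_k\le Nn_k$ such pulls. The phase thus contributes at most $\max\{6Nn_k-\mu_d^*\tau_k,0\}$, and all phases together at most $\Gamma_d$.

\emph{The rest of the punishment run.} Only honest players end phases here, so Lemma~\ref{lem:contenders}(b) gives $2^k\le4/\delta$ for every phase that begins. As in \eqref{eq:sum}, survey blocks take at most $40N\Lambda/\delta^2$ rounds. In the remaining ordinary blocks, each arm of $A$ is held, by Lemma~\ref{lem:held}. In every round it is attempted by its holder or by an explorer to whom it is available. Either one outranks $d$, so the surplus is at most $0$.

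Inaccuracy adds at most $4NL$ to the expected surplus. Since $L\le2/\delta$, we have $4NL\log T+1+4NL\le N\Lambda/\delta^2$. Altogether, $-R_d(T)\le(1+48+40)N\Lambda/\delta^2+\Gamma_d$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:negative}}\label{app:lower}

Let $V_{ij}$ be the number of rounds in which $i$ wins $j$. Suppose two Gaussian markets differ only in $\mu_{ij}$, by an amount $x$, and let $\P,\P'$ be the laws of play under the same algorithm. The divergence between them is $x^2\E[V_{ij}]/2$. The Bretagnolle--Huber inequality then gives, for every event $E$,
\begin{equation}\label{eq:bh}
\P(E)+\P'(E^c)\ge\tfrac12\exp\big(-x^2\,\E[V_{ij}]/2\big);
\end{equation}
see \citet[Theorem 14.2 and Lemma 15.1]{ls}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let every arm rank the players in the order $1,\dots,N$, and let $\mu_{ii}=3/4$ be the largest mean of player $i$. Then $\opt(i)=i$.

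Fix $j>i$ with $\Delta_{ij}\le1/4$. Form a second market by raising $\mu_{ij}$ by $2\Delta_{ij}$. There, $j$ is both the best arm and the stable arm of $i$. Let $R_i'$ be the regret in that market, and let $E=\{V_{ij}\ge T/2\}$. The losses of $i$ are nonnegative in both markets, so
\[
\P(E)+\P'(E^c)\le\frac{2(R_i(T)+R_i'(T))}{T\Delta_{ij}}.
\]
Consistency and \eqref{eq:bh} yield $\liminf_T\E[V_{ij}]/\log T\ge1/(2\Delta_{ij}^2)$.

For the first market, set $\mu_{iN}=3/4-\gamma$ for all $i<N$. Let the remaining means of each player be distinct multiples of $1/(2L)$ in $(0,1/2]$. Then $\Delta=\gamma$, and $\delta=\gamma$ if $\gamma\le1/(2L)$. Player $N$ loses at least $1/4$ whenever another player wins arm $N$. So $R_N(T)\ge\frac14\sum_{i<N}\E[V_{iN}]$, which gives the first bound.

For the second market, let the gaps $\Delta_{1j}$, $j>1$, be distinct numbers in $[\gamma,2\gamma]$, one of them equal to $\gamma$. Let the remaining means of the other players be at most $1/2$. Then $R_1(T)\ge\sum_{j>1}\Delta_{1j}\E[V_{1j}]$, which gives the second bound.
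\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:negative}]
Let $a_1$ rank $p_2\succ p_3\succ p_1$, and let $a_2$ and $a_3$ rank $p_1\succ p_2\succ p_3$. Give $p_1$ the means $(\frac34,\frac12,\frac14)$ and $p_2$ the means $(\frac12,\frac34,\frac14)$. Put $\epsilon=T^{-1/4}$, with $T$ so large that $\epsilon\le1/8$. Define three markets by the means of $p_3$:
\[
\nu^-:\ (\tfrac12-\epsilon,\tfrac14,\tfrac12),\qquad
\nu^+:\ (\tfrac12+\epsilon,\tfrac14,\tfrac12),\qquad
\nu:\ (1,\tfrac\eta2,\eta).
\]
Deferred acceptance assigns the players $(a_1,a_2,a_3)$ in $\nu^-$, and $(a_2,a_1,a_3)$ in $\nu^+$ and $\nu$. In particular $\mu_3^*=\eta$ in $\nu$, and $\nu$ does not depend on $T$.

Both $\nu^-$ and $\nu^+$ have $\delta=\epsilon$, so in both $U(T)\le C\sqrt T\log T$. Let $E$ be the event that $(a_1,a_2,a_3)$ is played in fewer than $T/2$ rounds. Markov's inequality gives $\P_{\nu^-}(E)+\P_{\nu^+}(E^c)\le4C\log T/\sqrt T$. By \eqref{eq:bh} with $x=2\epsilon$, for all large $T$,
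\[
\E_{\nu^-}[V_{31}]\ge\frac{\sqrt T}{2}\log\frac{\sqrt T}{8C\log T}\ge\frac15\sqrt T\log T.
\]

In the market $\nu$, let $p_3$ ignore its rewards and run the algorithm on rewards that it simulates from $\nu^-$. The actions of all players then have the same law as in $\nu^-$. Player $p_3$ earns mean $1$ whenever it wins $a_1$, and mean $\eta$ whenever $(a_1,a_2,a_3)$ is played. Hence
\[
R_3(T)\le\eta\,C\sqrt T\log T-\E_{\nu^-}[V_{31}]\le-\tfrac1{10}\sqrt T\log T.\qedhere
\]
\end{proof}

\end{document}
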